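\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\wh#1{\widehat{#1}}
\def\mat#1{\mathbf{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The \textsf{GP-MI} Regret Bound:\\ a Short Disproof, and a Short Proof of the Corrected Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bound $5\sqrt{\alpha C_1\gamma_T}+4\sqrt{\alpha}$ stated by Contal, Perchet and Vayatis
for the cumulative regret of the \textsf{GP-MI} algorithm.
The original statement is false, as we show with two elementary counterexamples.
An erratum by its authors asserts that the bound survives
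when the algorithm observes its instantaneous regret against a fixed point.
We prove this corrected statement from first principles, in three short lemmas and with slightly smaller constants.
The counterexamples show that both the change of feedback and the fixed point are needed.
\end{abstract}

\section*{Status of the theorem}
The main theorem of \cite{contal2014}, Theorem~2 there, cannot be proved as originally stated, because it is false.
Its authors withdrew it in an erratum, and Theorems~\ref{thm:any} and~\ref{thm:linear} below refute it.
This article therefore does not give a simpler proof of that statement.
The result we prove, Theorem~\ref{thm:gpmi}, is the version proposed in the erratum.
It keeps the selection rule, the class of kernels and the bound.
It differs in that the algorithm observes $f(x^\star)-f(x_t)$,
and $x^\star$ is a point fixed in advance rather than the maximizer of $f$.

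\section{Introduction}
In Gaussian process optimization, a learner queries a random function $T$ times
and pays at each step the gap between the maximum and the value at the query.
The reference guarantee is that of \textsf{GP-UCB} \cite{srinivas2012},
whose cumulative regret is at most of order $\sqrt{T\gamma_T}$ up to logarithmic factors,
where $\gamma_T$ is the maximum mutual information.
Contal, Perchet and Vayatis \cite{contal2014} introduced \textsf{GP-MI} and announced the order $\sqrt{\gamma_T}$.
Their erratum explains that the central process of the proof is not a martingale,
and reports, without describing them, cases where the regret is linear.
Later negative results include a lower bound of order $\sqrt T$
on the expected regret of any algorithm for smooth stationary kernels in dimension one \cite{scarlett2018},
linear expected regret for \textsf{GP-UCB} with a constant confidence parameter \cite[Theorem~4.6]{takeno2024},
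and a polynomial lower bound on the tail of the regret of Thompson sampling \cite{takeno2026}.

The erratum also restores the martingale property by changing the observations.
This does not complete the proof, since the inequality that brings $\gamma_T$ into the argument
fails for the new posterior (Section~\ref{sec:algo}).
We are not aware of an earlier complete proof of the corrected statement.
Our first contribution is such a proof.
The argument of \cite{contal2014} has five lemmas and imports two self-normalized inequalities \cite{bercu2008},
one for each case of a distinction on the quadratic variation of the martingale.
We show that this quadratic variation is bounded deterministically and also controls the exploration terms,
so that one Chernoff bound is enough.
Our second contribution is a pair of explicit counterexamples which delimit the result.
Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:results} states the theorems,
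Section~\ref{sec:proofs} proves them, and Section~\ref{sec:practice} discusses their scope.

\section{The two observation models and the \textsf{GP-MI} algorithm}
\label{sec:setup}

\subsection{Queries and cumulative regret}
Let $\X\subset\R^d$ be compact and convex, and let $f$ be a centered Gaussian process on $\X$.
As in \cite{contal2014}, its kernel satisfies $k(x,x')\ge0$ and $k(x,x)\le1$.
For queries $x_1,x_2,\dots$ and a comparison point $x^\star\in\X$, put
\[r_t=f(x^\star)-f(x_t)\quad\text{and}\quad R_T=\sum_{t=1}^T r_t\,.\]
We write $\F_t$ for the $\sigma$-field generated by the first $t$ observations, and consider two models.
\begin{itemize}
\item \emph{Original model.} The point $x^\star$ maximizes $f$.
The learner observes $y_t=f(x_t)+\epsilon_t$, with independent $\N(0,\sigma^2)$ noise.
\item \emph{Corrected model.} The point $x^\star$ is arbitrary but deterministic.
The learner observes $r_t$. Here $\sigma>0$ is a free parameter which enters only the bounds.
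\end{itemize}
In both models the queries are adaptive: $x_t$ is $\F_{t-1}$-measurable.

\subsection{Bayesian inference}
Given $\F_{t-1}$, the query $x_t$ is known and the next observation is a linear functional of $f$,
possibly with Gaussian noise added.
By induction, $f$ is Gaussian given $\F_{t-1}$.
We denote its conditional mean by $\mu_t$ and its conditional covariance by $k_t$, and set $\sigma_t^2(x)=k_t(x,x)$.

In the corrected model, the law of $r_t$ given $\F_{t-1}$ is thus
$\N\big(\mu_t(x^\star)-\mu_t(x_t),\ell_t^2\big)$,
where $\ell_t^2=\sigma_t^2(x^\star)+\sigma_t^2(x_t)-2k_t(x^\star,x_t)$ and $\ell_t\ge0$.
The Gaussian conditioning formula reads
\begin{equation}
\label{eq:update}
k_{t+1}(x,x')=k_t(x,x')-c_t(x)c_t(x')\,,\qquad
c_t(x)=\frac{k_t(x,x^\star)-k_t(x,x_t)}{\ell_t}\,,
\end{equation}
with $k_1=k$, and with $c_t=0$ when $\ell_t=0$.

\subsection{The algorithm and the announced bound}
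\label{sec:algo}

\paragraph{Selection rule.}
Fix $\delta\in(0,1)$ and let $\alpha=\log\frac2\delta$.
The generic scheme of \cite{contal2014} takes $\F_{t-1}$-measurable exploration functions $\phi_t$ and queries
\begin{equation}
\label{eq:rule}
x_t\in\argmax_{x\in\X}\ \mu_t(x)+\phi_t(x)\,.
\end{equation}
As usual, we assume that a maximizer exists and is selected measurably.
\textsf{GP-MI} is the case
\[
\phi_t(x)=\sqrt\alpha\Big(\sqrt{\wh\gamma_{t-1}+\sigma_t^2(x)}-\sqrt{\wh\gamma_{t-1}}\Big)\,,
\qquad \wh\gamma_t=\sum_{s=1}^t\sigma_s^2(x_s)\,.
\]

\paragraph{Mutual information.}
With $\mat K=[k(x_s,x_t)]_{s,t\le T}$, define
\[
\gamma_T=\sup_{x_1,\dots,x_T\in\X}\tfrac12\log\det(\mat I+\sigma^{-2}\mat K)
\quad\text{and}\quad
C_1=\frac{2}{\log(1+\sigma^{-2})}\,.
\]
The claim made in \cite{contal2014} for \textsf{GP-MI} is that, for all $T>1$,
\begin{equation}
\label{eq:claim}
\Pr\Big[R_T\le5\sqrt{\alpha C_1\gamma_T}+4\sqrt\alpha\Big]\ge1-\delta\,.
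\end{equation}
The argument given there relies on the inequality $\wh\gamma_T\le C_1\gamma_T$ from \cite{srinivas2012},
which does not carry over to the corrected model.
For instance, if $k\equiv1$ then every $r_t$ is zero and nothing is learned,
so $\wh\gamma_T=T$ while $\gamma_T=\frac12\log(1+\sigma^{-2}T)$.
Our proof uses no upper bound on $\wh\gamma_T$.

\section{Main results}
\label{sec:results}

\subsection{The generic scheme in the corrected model}
Throughout, let $v=4C_1\gamma_T+2$.
We begin with a bound valid for any exploration functions.

\begin{theorem}[Generic scheme]
\label{thm:generic}
In the corrected model, for all $\delta\in(0,1)$ and $T\ge1$, the rule \eqref{eq:rule} satisfies
\[
\Pr\left[R_T\le\sum_{t=1}^T\big(\phi_t(x_t)-\phi_t(x^\star)\big)+\sqrt{2\alpha v}\right]\ge1-\frac\delta2\,.
\]
\end{theorem}

Since $\sqrt{2\alpha v}\le4\sqrt{\alpha(C_1\gamma_T+1)}$,
this implies the corrected form of Theorem~1 of \cite{contal2014},
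whose additional term in $\sum_t\sigma_t^2(x^\star)$ turns out to be unnecessary.
The proof is in Section~\ref{sec:proof_generic}.

\subsection{The \textsf{GP-MI} algorithm in the corrected model}
Our main positive result is the statement of the erratum. It is proved in Section~\ref{sec:proof_gpmi}.

\begin{theorem}[Corrected bound for \textsf{GP-MI}]
\label{thm:gpmi}
In the corrected model, for all $\delta\in(0,1)$ and $T\ge1$, \textsf{GP-MI} satisfies
\[
\Pr\Big[R_T\le(2+2\sqrt2)\sqrt{\alpha C_1\gamma_T}+(2+\sqrt2)\sqrt\alpha\Big]\ge1-\frac\delta2\,.
\]
In particular \eqref{eq:claim} holds, as $2+2\sqrt2<5$ and $2+\sqrt2<4$.
\end{theorem}

\subsection{Counterexamples to the original statement}
When $x^\star$ is the maximizer, \eqref{eq:claim} fails whatever the algorithm and the feedback.

\begin{theorem}[Failure against the maximizer]
\label{thm:any}
Fix $\delta\in(0,1)$, $\sigma>0$ and $T\ge1$.
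Let $\X=[0,1]$ and $k(x,x')=\exp\big(-\frac{(x-x')^2}{2l^2}\big)$, and let $x^\star$ maximize $f$.
Then the probability in \eqref{eq:claim} tends to $0$ as $l\to0$,
uniformly over all strategies whose first query is independent of $f$.
\end{theorem}

With noisy values as feedback, \textsf{GP-MI} is not saved by fixing $x^\star$,
nor by letting the constants depend on the kernel.

\begin{theorem}[Failure with noisy values]
\label{thm:linear}
Let $\X=[0,1]$, $k(x,x')=xx'$ and $\sigma=1$, and run \textsf{GP-MI} on the observations $y_t$.
Whether $x^\star$ is the maximizer of $f$ or the fixed point $1$,
\[
\Pr\Big[R_T\ge\tfrac{T-1}{2}\text{ for all }T\ge1\Big]\ge10^{-3}\,(\delta/2)^{1/4}\,.
\]
\end{theorem}

The right-hand side exceeds $\delta$ as soon as $\delta\le10^{-5}$,
and $\gamma_T=\frac12\log(1+T)$ for this kernel.
For every such $\delta$, \eqref{eq:claim} therefore fails for all large $T$.
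Both theorems are proved in Section~\ref{sec:proof_counter}.

\section{Theoretical analysis}
\label{sec:proofs}
Sections~\ref{sec:proof_generic} and~\ref{sec:proof_gpmi} take place in the corrected model.
Both parts of the regret, the fluctuations and the exploration terms, will be bounded through
\[V_T=\sum_{t=1}^T\ell_t^2\,.\]

\subsection{Analysis of the generic scheme}
\label{sec:proof_generic}
To bound $V_T$ we apply the determinant argument of \cite[Lemmas~5.3 and~5.4]{srinivas2012}
to the differences between consecutive queries.
The use of an auxiliary noise level for exact observations is familiar from noise-free optimization
\cite{lyu2019,iwazaki2025}.

\begin{lemma}
\label{lem:variance}
For every sequence of queries, $V_T\le v$.
\end{lemma}

\begin{proof}
By \eqref{eq:update}, the $\ell_t$ depend on the observations only through the locations of the queries.
We may therefore take $x_1,\dots,x_T$ deterministic.\footnote{A repeated query has $\ell_t=0$ and can be deleted,
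so the lemma also holds if $\gamma_T$ is defined through sets of at most $T$ distinct points.}
Then $\ell_t^2\le\Var r_t\le2$, because $0\le k\le1$.
Let $\eta_2,\dots,\eta_T$ be $\N(0,\sigma^2)$ variables, independent of each other and of $f$, and put
\[
u_t=\frac{f(x_{t-1})-f(x_t)}2+\eta_t=\frac{r_t-r_{t-1}}2+\eta_t\qquad(2\le t\le T)\,.
\]
By the first expression, $(u_2,\dots,u_T)$ has covariance $\sigma^2\mat I+\mat D\mat K\mat D^\top$,
where $\mat D$ is half the difference of two coordinate projections, so that $\mat D^\top\mat D\preceq\mat I$.
By the second, the variables $u_s$ with $s<t$ are functions of the $r_s$ and $\eta_s$ with $s<t$, so that
\[\Var(u_t\mid u_2,\dots,u_{t-1})\ge\sigma^2+\ell_t^2/4\,.\]
The determinant of a Gaussian covariance matrix is the product of the successive conditional variances. Hence
\begin{align*}
\prod_{t=2}^T\Big(1+\frac{\ell_t^2}{4\sigma^2}\Big)
&\le\det\big(\mat I+\sigma^{-2}\mat D\mat K\mat D^\top\big)\\
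&=\det\big(\mat I+\sigma^{-2}\mat K^{1/2}\mat D^\top\mat D\mat K^{1/2}\big)
\le\det(\mat I+\sigma^{-2}\mat K)\le e^{2\gamma_T}\,.
\end{align*}
By concavity, $\log(1+s\sigma^{-2})\ge s\log(1+\sigma^{-2})$ for $s\in[0,1]$.
Taking logarithms and $s=\ell_t^2/4$ gives $\sum_{t=2}^T\ell_t^2\le4C_1\gamma_T$.
It remains to add $\ell_1^2\le2$.
\end{proof}

Next we consider the martingale of the erratum,
\[M_T=\sum_{t=1}^T\Big(r_t-\big(\mu_t(x^\star)-\mu_t(x_t)\big)\Big)\,.\]

\begin{lemma}
\label{lem:chernoff}
We have $\Pr\big[M_T>\sqrt{2\alpha v}\big]\le\delta/2$.
\end{lemma}

\begin{proof}
The $t$-th term of $M_T$ is $\F_t$-measurable and has law $\N(0,\ell_t^2)$ given $\F_{t-1}$.
Successive conditioning gives $\E\exp(\lambda M_T-\lambda^2V_T/2)=1$ for all real $\lambda$.
Thus $\E e^{\lambda M_T}\le e^{\lambda^2v/2}$ by Lemma~\ref{lem:variance}.
Markov's inequality with $\lambda=\sqrt{2\alpha/v}$ bounds the probability by $e^{-\alpha}=\delta/2$.
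\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
As in \cite{contal2014}, the rule \eqref{eq:rule} gives $\mu_t(x^\star)-\mu_t(x_t)\le\phi_t(x_t)-\phi_t(x^\star)$.
Hence $R_T\le\sum_t\big(\phi_t(x_t)-\phi_t(x^\star)\big)+M_T$, and Lemma~\ref{lem:chernoff} applies.
\end{proof}

\subsection{Analysis of the \textsf{GP-MI} exploration terms}
\label{sec:proof_gpmi}
The exploration functions of \textsf{GP-MI} were designed in \cite{contal2014} so that $\sum_t\phi_t(x_t)$ telescopes.
We telescope the differences $\phi_t(x_t)-\phi_t(x^\star)$ instead.

\begin{lemma}
\label{lem:bonus}
For \textsf{GP-MI}, $\sum_{t=1}^T\big(\phi_t(x_t)-\phi_t(x^\star)\big)\le\sqrt{\alpha V_T}$.
\end{lemma}

\begin{proof}
Let $a_t=c_t(x_t)$ and $b_t=c_t(x^\star)$, so that $b_t-a_t=\ell_t$.
Once $r_t$ is observed, $f(x_t)$ and $f(x^\star)$ differ by a known amount,
so they have the same variance $w_t=\sigma_{t+1}^2(x_t)=\sigma_{t+1}^2(x^\star)$.
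By \eqref{eq:update}, $\sigma_t^2(x_t)=w_t+a_t^2$ and $\sigma_t^2(x^\star)=w_t+b_t^2$.
With $h_t=\wh\gamma_{t-1}+w_t$ we obtain
\[
\Delta_t:=\frac{\phi_t(x_t)-\phi_t(x^\star)}{\sqrt\alpha}=\sqrt{h_t+a_t^2}-\sqrt{h_t+b_t^2}\,.
\]
Since $a_s^2\le\sigma_s^2(x_s)$ and $\sum_{t<s\le T}b_s^2=w_t-w_T\le w_t$, we also have
\begin{equation}
\label{eq:h}
h_t\ge\sum_{s<t}a_s^2+\sum_{t<s\le T}b_s^2\,.
\end{equation}
Let $S=\{t\le T:a_t^2>b_t^2\}$ and, for $0\le t\le T$,
\[N_t=\Big(\sum_{s\in S,\ s\le t}a_s^2+\sum_{s\in S,\ s>t}b_s^2\Big)^{1/2}\,.\]
If $t\notin S$, then $\Delta_t\le0=N_t-N_{t-1}$.
If $t\in S$, the map $h\mapsto\sqrt{h+a_t^2}-\sqrt{h+b_t^2}$ is decreasing on $[0,\infty)$,
and \eqref{eq:h} gives $h_t\ge N_t^2-a_t^2=N_{t-1}^2-b_t^2\ge0$.
So again $\Delta_t\le N_t-N_{t-1}$.
Summing, and using the triangle inequality in $\R^S$,
\[
\sum_{t=1}^T\Delta_t\le N_T-N_0
=\lVert(a_t)_{t\in S}\rVert-\lVert(b_t)_{t\in S}\rVert
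\le\lVert(\ell_t)_{t\in S}\rVert\le\sqrt{V_T}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpmi}]
By Theorem~\ref{thm:generic} and Lemmas~\ref{lem:variance} and~\ref{lem:bonus},
$R_T\le(1+\sqrt2)\sqrt{\alpha v}$ with probability at least $1-\delta/2$.
Finally $\sqrt v\le2\sqrt{C_1\gamma_T}+\sqrt2$.
\end{proof}

\subsection{Analysis of the counterexamples}
\label{sec:proof_counter}
Let $\Phi$ be the standard normal distribution function.
The first example uses the fact that many nearly independent values have a large maximum,
a device familiar from lower bounds such as that of \cite{grunewalder2010}.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Hadamard's inequality gives $\det(\mat I+\sigma^{-2}\mat K)\le(1+\sigma^{-2})^T$, hence $C_1\gamma_T\le T$.
The bound in \eqref{eq:claim} is therefore at most $B=5\sqrt{\alpha T}+4\sqrt\alpha$, which does not depend on $l$.
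All the $r_t$ are nonnegative, so $R_T\ge\max f-f(x_1)$, and $f(x_1)$ is standard normal.
For any $u>0$ and any integer $n\ge1$,
\[\Pr[R_T\le B]\le\Phi(-u)+\Pr\Big[\max_{1\le i\le n}f(i/n)\le B+u\Big]\,.\]
The right-hand side does not depend on the strategy.
As $l\to0$, the covariance of $(f(i/n))_{i\le n}$ tends to the identity,
so the last probability tends to $\Phi(B+u)^n$.
Now let $n\to\infty$ and then $u\to\infty$.
\end{proof}

In the second example an unlucky start stops exploration for good.
This is the classical weakness of bounded exploration bonuses,
used against \textsf{GP-UCB} with a constant parameter in \cite{takeno2024}.
Here we must also check that it occurs with probability larger than $\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We have $f(x)=Zx$ with $Z$ standard normal.
Since $\mu_1(x)+\phi_1(x)=\sqrt\alpha\,x$, the first query is $x_1=1$.
Then $\wh\gamma_1=1$, $\mu_2(x)=xy_1/2$ and $\sigma_2^2(x)=x^2/2$, so that for $x\in[0,1]$,
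\[
\mu_2(x)+\phi_2(x)=\frac{xy_1}2+\sqrt\alpha\Big(\sqrt{1+x^2/2}-1\Big)
\le\frac x2\Big(y_1+\frac{\sqrt\alpha}2\Big)\,.
\]
Consider the event $A=\big\{\frac12\le Z\le1,\ \epsilon_1<-1-\frac{\sqrt\alpha}2\big\}$.
On $A$, the function $\mu_2+\phi_2$ vanishes at $0$ and is negative elsewhere, so $x_2=0$.
As $k(0,\cdot)=0$, a query at $0$ changes neither the posterior nor $\wh\gamma_t$.
Hence $x_t=0$ for all $t\ge2$.
Moreover the maximizer of $f$ is $1$ on $A$,
so $R_T=(T-1)Z\ge\frac{T-1}2$ for either choice of $x^\star$.

It remains to estimate $\Pr[A]=\big(\Phi(1)-\Phi(\frac12)\big)\,\Phi\big(-1-\frac{\sqrt\alpha}2\big)$.
The first factor exceeds $0.149$.
The second is at least the normal density at $-2-\frac{\sqrt\alpha}2$, by integration over an interval of length one.
Since $\frac12\big(2+\frac{\sqrt\alpha}2\big)^2\le4+\frac\alpha4$,
\[
\Pr[A]\ge\frac{0.149}{\sqrt{2\pi}}\,e^{-4-\alpha/4}\ge10^{-3}(\delta/2)^{1/4}\,.\qedhere
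\]
\end{proof}

\section{Practical considerations}
\label{sec:practice}

\paragraph{Scope of the corrected bound.}
Theorem~\ref{thm:gpmi} is not a guarantee of global optimization.
In the corrected model the posterior is computed from the location of $x^\star$,
and a learner who always queries that location has $R_T=0$.
Theorem~\ref{thm:generic} also gives a smaller bound for the greedy rule $\phi_t=0$
than the one obtained for \textsf{GP-MI}.
The corrected statement thus does not explain the good empirical results reported in \cite{contal2014}.

\paragraph{The role of $\delta$.}
With noisy values, $\delta$ should be regarded as a tuning parameter and not as a probability of failure.
For the value $\delta=10^{-6}$ used in \cite{contal2014} we have $\alpha<16$.
In the example of Theorem~\ref{thm:linear}, the regret is then linear
with probability at least $0.149\,\Phi(-3)>200\,\delta$.

\section{Conclusion}
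The validity of the bound \eqref{eq:claim} for \textsf{GP-MI} is settled for both kinds of feedback
and both kinds of comparison point:
\begin{center}
\begin{tabular}{l|cc}
 & $x^\star$ maximizes $f$ & $x^\star$ is fixed\\
\hline
observing $y_t$ & false (Theorems~\ref{thm:any} and~\ref{thm:linear}) & false (Theorem~\ref{thm:linear})\\
observing $r_t$ & false (Theorem~\ref{thm:any}) & true (Theorem~\ref{thm:gpmi})
\end{tabular}
\end{center}
In the one case where it holds, it follows from a determinant inequality, a Chernoff bound and a telescoping sum.

\end{document}
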